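\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\textsc{A Short Proof of Convergence for State-Observation Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The state-observation sampling (SOS) filter tracks a hidden Markov state when observations can be simulated but their density cannot be computed. Calvet and Czellar (2011) proved that it converges at the rate of a kernel density estimator on the observation space, whatever the state space. In this paper, we derive their theorem from one inequality, the bound on a mean squared error by variance plus squared bias, which we apply once per period. Resampling drops out of the induction. The proof takes about a page and uses no result from the theory of particle filters. It gives smaller constants than the original, and it covers multinomial, stratified and residual resampling together.
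\end{abstract}

\section{Introduction}

Many state-space models are easy to simulate even though the density of the observation given the state is out of reach. A particle filter can still be run on such a model: each particle generates an artificial observation, and a kernel weights the particle by the distance between that observation and the data. The bandwidth of the kernel must shrink as the number of particles $N$ grows, so the weights become more and more uneven. Why does the rate of convergence not deteriorate from one period to the next? Calvet and Czellar (``CC'' 2011, Theorem~4), who call the algorithm the state-observation sampling (SOS) filter, show that its mean squared error is $O(N^{-4/(n_R+4)})$ at every date, where $n_R$ is the dimension of the observation. In this paper, we give a simpler proof of their theorem.

Filters that weight simulated observations go back at least to Del Moral, Jacod and Protter (2001), and are now usually studied as a form of approximate Bayesian computation (Jasra et al., 2012; Calvet and Czellar, 2015).\footnote{All comparisons with CC refer to the May 2011 text. Martin et al.\ (2012) bound the error of a related smoother by treating separately the bias of the smoothed model and the Monte Carlo error at a fixed bandwidth. They assume that the kernel and the model densities are bounded above and below, and their bias bound is of first order in the bandwidth.} The argument of CC is the only one we know that reaches their conclusion under their assumptions. In the manner of Crisan and Doucet (2002), it follows the error through each stage of the algorithm. Every period requires two decompositions into three terms, with a different conditioning for each. Mbalawata and S\"arkk\"a (2014) also proceed stage by stage for ordinary particle filters whose weights have bounded second moments.

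For the bootstrap filter, a much shorter argument is known. It views resampling and mutation as a single draw (Del Moral, 2004; Rebeschini and van Handel, 2015, Section~1.1). As written by Rebeschini and van Handel, however, it multiplies the inherited error in each period by a constant that grows with the largest possible weight. For SOS, this weight is infinite or diverges with $N$, and the rate is lost.

The present paper obtains a proof of comparable brevity for SOS. We condition on the weighted particles of the previous period, \emph{before} they are resampled, and we run the induction on the kernel-weighted average of the current period, \emph{before} it is normalized. This average is then an ordinary kernel estimator computed from independent draws. Its variance has the usual bound (Rosenblatt, 1956; Parzen, 1962), and the entire past of the algorithm enters as one extra term in its bias. Both inequalities of the theorem follow from this one estimate.

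The simplification lies in these two choices, and the tools themselves are not new. We take the merged draw from the bootstrap argument just cited. The identity that handles normalization is standard, and appears in Crisan and Doucet (2002), CC, and Rebeschini and van Handel (2015). From CC we keep the idea of integrating the kernel over the artificial observation before applying the induction hypothesis, as well as their way of bounding the kernel's bias and second moment.

Section 2 describes the filter and states the theorem. Section 3 discusses resampling schemes and compares the two proofs. Section 4 offers closing remarks, and the appendix contains the complete proof.

\section{The SOS Filter}\label{SOS}

\subsection{Definition}

The hidden state $s_t$ takes values in an arbitrary measurable space $\mathcal{S}$, and the observation $r_t$ in $\R^{n_R}$. We fix a history $(r_t)_{t\le T}$, where $T\le\infty$, and write $R_t=(r_1,\dots,r_t)$. The model consists of a prior $\lambda_0$ and of the laws $g_t(\cdot|s)$ of $(s_t,r_t)$ given $s_{t-1}=s$ and $R_{t-1}$. For a measure $\mu$ and a bounded measurable function $\Phi:\mathcal{S}\to\R$, we write $\mu(\Phi)=\int\Phi\,d\mu$ and $\|\Phi\|=\sup|\Phi|$.

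Let $\lambda_t^-$ and $\lambda_t$ be the laws of $s_t$ given $R_{t-1}$ and given $R_t$. Let $q_t(\cdot|\tilde s)$ be the density of the date-$t$ observation given $s_t=\tilde s$ and $R_{t-1}$, and let $f_t=f_R(r_t|R_{t-1})$ be the predictive density at the observed point. The definition of $q_t$ and Bayes' rule read
\begin{align}
\int_{\mathcal{S}} g_t(d\tilde s,d\tilde r|s)\,\lambda_{t-1}(ds)&=q_t(\tilde r|\tilde s)\,d\tilde r\,\lambda_t^-(d\tilde s),\label{joint}\\
f_t\,\lambda_t(d\tilde s)&=q_t(r_t|\tilde s)\,\lambda_t^-(d\tilde s).\label{bayes}
\end{align}
As is implicit in CC, the history is one for which Bayes' rule applies, that is, $0<f_t<\infty$.

Given a kernel $K$ and deterministic bandwidths $h_t>0$, put $K_{h_t}(r)=h_t^{-n_R}K(r/h_t)$. The filter starts from $N$ independent draws $s_0^{(1)},\dots,s_0^{(N)}$ from $\lambda_0$ and repeats three steps.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
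\textbf{SOS filter at date $t\ge1$}

\smallskip
\underline{Step 1 (Simulation).} Independently across $n$, draw $(\tilde s_t^{(n)},\tilde r_t^{(n)})$ from $g_t(\cdot|s_{t-1}^{(n)})$.

\smallskip
\underline{Step 2 (Weighting).} Give $\tilde s_t^{(n)}$ a probability $p_t^{(n)}$ proportional to $K_{h_t}(r_t-\tilde r_t^{(n)})$, and call the resulting distribution $\hat\lambda_t$.

\smallskip
\underline{Step 3 (Resampling).} Draw $s_t^{(1)},\dots,s_t^{(N)}$ independently from $\hat\lambda_t$.
}}
\medskip

The estimate of $f_t$ is $\hat f_t=N^{-1}\sum_n K_{h_t}(r_t-\tilde r_t^{(n)})$, so that\footnote{CC take $K$ strictly positive. We allow $K$ to vanish, and set $p_t^{(n)}=1/N$ when $\hat f_t=0$. Equation (\ref{average}) holds in that case too.}
\begin{equation}
\hat f_t\,\hat\lambda_t(\Phi)=\frac1N\sum_{n=1}^N K_{h_t}(r_t-\tilde r_t^{(n)})\,\Phi(\tilde s_t^{(n)}).
\label{average}
\end{equation}
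Let $\G_t$ be the $\sigma$-field generated by all draws made before Step 3 of date $t$. At date 0, we take $\G_0$ trivial, $\hat\lambda_0=\lambda_0$ and $\hat f_0=f_0=1$. We use only the following property of Step 3, which the initial draw also satisfies:
\begin{equation}
\text{given $\G_t$, the particles $s_t^{(1)},\dots,s_t^{(N)}$ are independent and their laws average to $\hat\lambda_t$.}
\label{resampling}
\end{equation}

\subsection{Convergence}

The hypotheses are those of CC, except that the kernel may vanish.

\begin{assumption}[Kernel]\label{kernel}
$K$ is a probability density on $\R^{n_R}$ with mean zero, and the integrals $A(K)=\int\|u\|^2K(u)\,du$ and $B(K)=\int K(u)^2\,du$ are finite.
\end{assumption}

\begin{assumption}[Conditional Densities]\label{densities}
For each $t$, there are finite constants $\kappa_t$ and $\kappa_t'$ such that:
\begin{itemize}
\item[(i)] for every $s\in\mathcal{S}$, the observation has a density bounded by $\kappa_t$ under $g_t(\cdot|s)$;
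\item[(ii)] the density $q_t$ exists and, for all $\tilde s\in\mathcal{S}$ and $\tilde r\in\R^{n_R}$,
\[
\big|q_t(\tilde r|\tilde s)-q_t(r_t|\tilde s)-\nabla q_t(r_t|\tilde s)\cdot(\tilde r-r_t)\big|\le\kappa_t'\,\|\tilde r-r_t\|^2 .
\]
\end{itemize}
\end{assumption}

\begin{assumption}[Bandwidth]\label{bandwidth}
For each $t$, the bandwidth $h_t=h_t(N)$ satisfies $h_t\to0$ and $Nh_t^{n_R}\to\infty$ as $N\to\infty$.
\end{assumption}

The usual bounds on the variance and the bias of a kernel estimator are
\[
v_t=\frac{\kappa_tB(K)}{Nh_t^{n_R}}\qquad\text{and}\qquad b_t=\kappa_t'A(K)h_t^2 .
\]
We define numbers $\varepsilon_t=\varepsilon_t(N)\ge0$ by $\varepsilon_0=0$ and
\begin{equation}
f_t^2\,\varepsilon_t^2=v_t+(b_t+2\kappa_t\,\varepsilon_{t-1})^2 .
\label{recursion}
\end{equation}
This recursion summarizes the proof. Its right-hand side is a variance plus a squared bias, and $2\kappa_t\varepsilon_{t-1}$ is the part of the bias inherited from earlier periods.

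In the following theorem, which is proved in the appendix, expectations are taken over the draws of the algorithm.

\begin{thm}[Convergence of the SOS Filter]\label{theo}
Suppose that Assumptions \ref{kernel} and \ref{densities} hold, and that Step 3 is performed by any rule satisfying (\ref{resampling}). Let $U_t(N)=4\varepsilon_t^2+1/N$. Then, for every date $t\ge1$, every $N\ge1$ and every bounded measurable $\Phi$,
\begin{align}
\E\big[(\hat f_t-f_t)^2\big]&\le\frac{f_t^2}{4}\,U_t(N),\label{likelihood}\\
MSE_t=\E\bigg[\Big(\frac1N\sum_{n=1}^N\Phi(s_t^{(n)})-\lambda_t(\Phi)\Big)^2\bigg]&\le U_t(N)\,\|\Phi\|^2 .\label{mse}
\end{align}
The second bound also holds at $t=0$. Under Assumption \ref{bandwidth}, $U_t(N)\to0$ as $N\to\infty$. If $h_t(N)=h_t(1)N^{-1/(n_R+4)}$ at every date, then
\[
U_t(N)=4\varepsilon_t(1)^2\,N^{-4/(n_R+4)}+N^{-1},
\]
and therefore $MSE_t^{1/2}=O(N^{-2/(n_R+4)})$.
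\end{thm}

\section{Discussion}

\subsection{Resampling Schemes}

Property (\ref{resampling}) holds for all the resampling schemes considered by CC.\footnote{Describing a scheme by conditionally independent draws with a prescribed average is standard. See Webber (2019) for a general treatment. Systematic resampling does not have this property.} It is immediate for the multinomial scheme of Step 3. Stratified resampling selects the $n$th particle by applying the quantile function of the weights to an independent uniform variable on $((n-1)/N,n/N]$. These $N$ uniform laws average to the uniform law on $(0,1]$, so the laws of the particles average to $\hat\lambda_t$.

Residual resampling first makes $\lfloor Np_t^{(n)}\rfloor$ copies of each $\tilde s_t^{(n)}$, which are constants given $\G_t$. It draws the remaining particles, by either of the previous methods, with probabilities proportional to $Np_t^{(n)}-\lfloor Np_t^{(n)}\rfloor$. The particles are again conditionally independent, and the expected number of copies of $\tilde s_t^{(n)}$ is $Np_t^{(n)}$.

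\subsection{Comparison with the Original Proof}

CC carry out their induction on the resampled particles. In each period they bound three terms $Z_1,Z_2,Z_3$ to reach the average (\ref{average}), and three more terms $X_1,X_2,X_3$ to return to the resampled particles. Our induction stays on the average (\ref{average}), so the return is not needed. The terms $Z_1,Z_2,Z_3$ correspond to the variance and the two parts of the bias in (\ref{recursion}). Of the second decomposition, the induction retains only a one-line identity. The resampling error $X_1$ is absorbed in the variance bound $v_t$ without increasing it, and the same is true of the error in the initial sample. The term $1/N$ thus appears once, after the induction has ended.

What remains is close to the classical analysis of a kernel density estimator, which the theorem contains as the case where $\mathcal{S}$ is a single point. To that analysis, our induction adds the normalization identity and one triangle inequality.

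Nothing is lost in the constants. Since $(x+y)^2\le2x^2+2y^2$ and $4\varepsilon_{t-1}^2\le U_{t-1}(N)$, recursion (\ref{recursion}) gives
\[
U_t(N)\le\frac{4}{f_t^2}\Big[v_t+2b_t^2+2\kappa_t^2\,U_{t-1}(N)\Big]+\frac1N,\qquad U_0(N)=\frac1N .
\]
The coefficient of CC solves this recursion with equality, so ours is never larger. Conversely, (\ref{recursion}) multiplies the inherited root mean squared error by at most $2\kappa_t/f_t$ per period, where their recursion has $\sqrt8\,\kappa_t/f_t$.

\section{Conclusion}

We have shown that the convergence theorem for the SOS filter follows from one bias-variance calculation per period. The calculation answers the question raised in the introduction. The unevenness of the weights affects the fresh variance $v_t$, but the inherited error passes through the conditional mean of the weight, which is at most $\kappa_t$ for every bandwidth. As in CC, the bound may grow exponentially with $t$, and we make no claim of uniformity over time.

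\newpage
\appendix
\section{Convergence of the Filter (Section \ref{SOS})}

\subsection{A Preliminary Inequality}

Write $\|X\|_2=(\E X^2)^{1/2}$. Let $Y_1,\dots,Y_N$ be independent given a $\sigma$-field $\G$, with $\E Y_n^2\le c$ for all $n$, and let $\bar Y$ be their average. For any constant $m$,
\begin{equation}
\|\bar Y-m\|_2^2\le\frac cN+\big\|\E[\bar Y|\G]-m\big\|_2^2 .
\label{bv}
\end{equation}
Indeed, the two squared norms differ by $\E\operatorname{Var}(\bar Y|\G)=N^{-2}\sum_n\E\operatorname{Var}(Y_n|\G)\le c/N$.

\subsection{Proof of Theorem \ref{theo}}

Let $D_t(\Phi)=\hat f_t\hat\lambda_t(\Phi)-f_t\lambda_t(\Phi)$. We show by induction that
\begin{equation}
\|D_t(\Phi)\|_2\le f_t\,\varepsilon_t\,\|\Phi\|\qquad\text{for every bounded measurable $\Phi$.}
\label{claim}
\end{equation}
Because $f_t[\hat\lambda_t(\Phi)-\lambda_t(\Phi)]=D_t(\Phi)-\hat\lambda_t(\Phi)D_t(1)$ and $|\hat\lambda_t(\Phi)|\le\|\Phi\|$, the bound (\ref{claim}) at a given date implies, at the same date,
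\begin{equation}
\|\hat\lambda_t(\Phi)-\lambda_t(\Phi)\|_2\le2\varepsilon_t\,\|\Phi\| .
\label{normalized}
\end{equation}

At date 0 we have $D_0=0$. Suppose that (\ref{claim}) holds at date $t-1$, and take $\|\Phi\|=1$ without loss of generality. Put $w(\tilde r)=K_{h_t}(r_t-\tilde r)$ and
\[
Y_n=w(\tilde r_t^{(n)})\,\Phi(\tilde s_t^{(n)}),\qquad a(s)=\int w(\tilde r)\,\Phi(\tilde s)\,g_t(d\tilde s,d\tilde r|s).
\]
Assumption \ref{densities}(i) gives $\|a\|\le\kappa_t\int w=\kappa_t$ and $\E Y_n^2\le\kappa_t\int w^2=Nv_t$. By (\ref{joint}), (\ref{bayes}) and Assumption \ref{densities}(ii),
\[
|\lambda_{t-1}(a)-f_t\lambda_t(\Phi)|
=\bigg|\int\Phi(\tilde s)\int w(\tilde r)\big[q_t(\tilde r|\tilde s)-q_t(r_t|\tilde s)\big]\,d\tilde r\;\lambda_t^-(d\tilde s)\bigg|\le b_t ,
\]
since $w$ integrates $\tilde r-r_t$ to zero and $\|\tilde r-r_t\|^2$ to $A(K)h_t^2$.

The average of the $Y_n$ is $\hat f_t\hat\lambda_t(\Phi)$ by (\ref{average}). By (\ref{resampling}) and Step 1, the $Y_n$ are independent given $\G_{t-1}$, and their average has conditional mean $\hat\lambda_{t-1}(a)$. We apply (\ref{bv}) with $m=f_t\lambda_t(\Phi)$, then the triangle inequality, and then (\ref{normalized}) at date $t-1$ to the nonrandom function $a$:
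\[
\|D_t(\Phi)\|_2^2
\le v_t+\big(b_t+\|\hat\lambda_{t-1}(a)-\lambda_{t-1}(a)\|_2\big)^2
\le v_t+(b_t+2\kappa_t\varepsilon_{t-1})^2=f_t^2\varepsilon_t^2 .
\]
This completes the induction.

Inequality (\ref{likelihood}) follows from (\ref{claim}) with $\Phi=1$. For (\ref{mse}), apply (\ref{bv}) to $Y_n=\Phi(s_t^{(n)})$ given $\G_t$. By (\ref{resampling}) and (\ref{normalized}),
\[
MSE_t\le\frac{\|\Phi\|^2}{N}+\|\hat\lambda_t(\Phi)-\lambda_t(\Phi)\|_2^2\le U_t(N)\,\|\Phi\|^2 .
\]

Under Assumption \ref{bandwidth}, $v_t$ and $b_t$ tend to zero at every date, and so does $\varepsilon_t$ by (\ref{recursion}). If $h_t(N)=h_t(1)N^{-1/(n_R+4)}$ at every date, then $\sqrt{v_t}$ and $b_t$ are constant multiples of $N^{-2/(n_R+4)}$. Since (\ref{recursion}) is homogeneous, $\varepsilon_t(N)=\varepsilon_t(1)N^{-2/(n_R+4)}$.\hfill\textit{Q.E.D.}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

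\item Calvet, L. E., and V. Czellar (2011). State-observation sampling and the econometrics of learning models. arXiv preprint, May 2011.

\item Calvet, L. E., and V. Czellar (2015). Accurate methods for approximate Bayesian computation filtering. \textit{Journal of Financial Econometrics} 13, 798--838.

\item Crisan, D., and A. Doucet (2002). A survey of convergence results on particle filtering methods for practitioners. \textit{IEEE Transactions on Signal Processing} 50, 736--746.

\item Del Moral, P. (2004). \textit{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer.

\item Del Moral, P., J. Jacod, and P. Protter (2001). The Monte-Carlo method for filtering with discrete-time observations. \textit{Probability Theory and Related Fields} 120, 346--368.

\item Jasra, A., S. S. Singh, J. S. Martin, and E. McCoy (2012). Filtering via approximate Bayesian computation. \textit{Statistics and Computing} 22, 1223--1237.

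\item Martin, J. S., A. Jasra, S. S. Singh, N. Whiteley, and E. McCoy (2012). Approximate Bayesian computation for smoothing. arXiv:1206.5208.

\item Mbalawata, I. S., and S. S\"arkk\"a (2014). Moment conditions for convergence of particle filters with unbounded importance weights. arXiv:1403.6585.

\item Parzen, E. (1962). On estimation of a probability density function and mode. \textit{Annals of Mathematical Statistics} 33, 1065--1076.

\item Rebeschini, P., and R. van Handel (2015). Can local particle filters beat the curse of dimensionality? \textit{Annals of Applied Probability} 25, 2809--2866.

\item Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. \textit{Annals of Mathematical Statistics} 27, 832--837.

\item Webber, R. J. (2019). Unifying sequential Monte Carlo with resampling matrices. arXiv:1903.12583.

\end{list}

\end{document}
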